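# STRUCTURED REGRESSION WITH HILBERTIAN RESPONSES: SAMPLING NUMBERS AND THE PRICE OF THE RESPONSE DIMENSION

Claude

*Autonomous unpublished manuscript*

Additive models with Hilbertian responses can be estimated at the univariate rate, whatever the dimension of the response. This paper asks how far this extends to other structured models. The key quantity is a sampling number $N$, the number of $\delta$-accurate function values needed to recover the regression map to accuracy of order $\delta$. For any $L^2$-bounded model with $\delta$-entropy $H$, and design densities bounded above and below, we show that $N\delta^{-2}$ noisy observations suffice, up to factors $\exp(O(\sqrt{\log H}))$ in sample size and accuracy. If the design is known and $N$ grows like $\delta^{-\gamma}$, the optimal rate exponent is $1/(2+\gamma)$ among estimators that tolerate comparable misspecification and errors with only a bounded second moment. This holds for all models of polynomial entropy and, without compactness, for all models closed under linear contractions of the response space.

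The factor $\exp(O(\sqrt{\log H}))$ cannot be removed. For generalized additive models with $s$-smooth components and $D$-dimensional responses, consider the least favorable known bi-Lipschitz link of fixed, sufficiently large distortion. The minimax rate is $\exp(\Theta(\sqrt{\log D}))\,n^{-s/(2s+1)}$ until it reaches the rate of an unstructured model. With two or more predictors, the univariate exponent therefore survives if and only if $\log D=o(\log^2 n)$. In infinite dimension a single link restores the curse of dimensionality. The lower bound holds with Gaussian errors and uniform design. Our estimators are not claimed to be computationally efficient.

*MSC2020 subject classifications.* Primary 62G08; secondary 62C20, 62R10.

*Key words and phrases.* Generalized additive models, Hilbert spaces, minimax rates, metric entropy, optimal recovery, curse of dimensionality.

## 1. Introduction

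Structural assumptions are the main defense of nonparametric regression against the curse of dimensionality. When the response is a curve, a density or another element of a large space, it is not clear which of these assumptions still work.

Let $\mathbb H$ be a separable real Hilbert space of dimension $D\le\infty$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\xi,\qquad \mathrm E(\xi|X)=0,\tag{1.1}$$
and $f$ belongs to a model $\mathcal F$ of $\mathbb H$-valued maps. Our leading example is the generalized additive model
$$f(x)=G\big(m_1(x_1)+\cdots+m_d(x_d)\big),\qquad x\in[0,1]^d,\tag{1.2}$$
with a known link $G:\mathbb H\to\mathbb H$ and unknown components of smoothness $s$.

For real responses, models of the form (1.2) admit the univariate rate $n^{-s/(2s+1)}$; see [26] and [30]. For the identity link, Jeon and Park [10] proved that the smooth backfitting method of [19] retains the univariate rates in every separable Hilbert space. They proposed their theory as a basis for structured Hilbertian regression at large.

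Classical minimax theory [2, 18, 29] does not predict their result. That theory asks for about $H(\delta)\delta^{-2}$ observations to reach accuracy $\delta$, where $H(\delta)$ is the metric entropy of the model. The entropy of (1.2) grows at least linearly in $D$, and it is infinite when $D=\infty$. Smooth backfitting escapes this because it is a linear smoother with real weights, a device that is not available for general nonlinear models. Two questions arise. What replaces entropy for Hilbertian responses? Is the dimension of the response always free?

Our answer to the first question is the *sampling number* $N$, which counts nearly noiseless evaluations of $f$, each of them a whole element of $\mathbb H$. Theorem 3.1 shows that $N\delta^{-2}$ noisy observations suffice, with the entropy entering only through $\exp(O(\sqrt{\log H}))$. No convexity or linearity is assumed. For models closed under linear contractions of $\mathbb H$, no entropy bound is needed. For known designs, Theorems 3.2 and 3.3 give a converse and identify the optimal exponent. The converse concerns estimators that tolerate slight misspecification and errors with only a bounded second moment.

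The answer to the second question is no. Theorem 4.1 shows that the minimax rate in (1.2), under the least favorable bi-Lipschitz link of a fixed, large enough distortion, is
$$\min\Big\{e^{\Theta(\sqrt{\log D})}\,n^{-s/(2s+1)},\ n^{-s'/(2s'+d)}\Big\},\qquad s'=\min(s,1).\tag{1.3}$$
The second term is the rate for an unstructured map with the smoothness that $f$ inherits through $G$. Thus $D$ may be any power of $n$ without changing the univariate exponent, although entropy bounds are vacuous once $D$ exceeds $n$. On the other hand, additivity can be worthless once $\log D$ is a large multiple of $\log^2n$.

The upper bounds rest on one idea. If each design point were replicated $\delta^{-2}$ times, averaging would remove the noise. Replicates are not available, but an inequality for mutual information shows that fresh observations can replace them for the purpose of shortening a list of candidates. Each round divides the logarithm of the length of the list by a factor $K$, at the cost of a factor $K$ in sample size and a constant factor in accuracy. Balancing $K$ against the number of rounds gives $\exp(\sqrt{\log H})$. The lower bound shows that this loss is real. It uses a link in which each scale of the parameter is encrypted by keys stored at the next finer scale.

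Earlier work on Hilbertian additive regression and its extensions to random objects builds on linear smoothers; see [3, 10, 11, 12]. So does the theory of vector-valued kernel regression [20]. Nonlinear Hilbert-valued models have been treated through entropy in [23] and [24]. Connections between estimation and optimal recovery are known for linear functionals [6] and Besov classes [5], and [17] surveys sampling recovery. In learning theory, [9] reduces agnostic to realizable learning by enumerating labelings, at a cost proportional to the entropy of the label space. That exact noiseless recovery can be much easier than noisy estimation is shown in [27]; our sampling number includes a stability requirement. To our knowledge, neither a general rate theory with subpolynomial dependence on the entropy nor the rate (1.3) was known.

All proofs are in the Supplementary Material following Section 5.

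## 2. Sampling numbers and list reduction

### 2.1. Setting

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and write $\|f\|_2^2=\int\|f(x)\|^2d\mu(x)$. A *model* $\mathcal F$ is any nonempty subset of the unit ball of the Lebesgue–Bochner space $L_2^{\mathbb H}(\mu)$. Its entropy $H(\delta)$ is the logarithm of the least size of a $\delta$-net of $\mathcal F$ consisting of elements of $\mathcal F$.

Fix $b\ge1$. The design distribution has an unknown $\mu$-density with values in $[1/b,b]$, so $b=1$ is the case of a known design. Estimators may be randomized and may depend on $\mathcal F$, $\mu$ and $b$.

**Definition 2.1.** Let $\mathcal Q(f;\delta,\sigma)$ be the set of laws of $(X,Y)$ with such a design and with
$$\mathrm E\|\mathrm E(Y|X)-f(X)\|^2\le\delta^2,\qquad \mathrm E\|Y-f(X)\|^2\le\sigma^2 .$$

By the conditional Jensen inequality, this set is convex.

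**Definition 2.2.** The *sampling number* $\mathcal N(\delta,\varepsilon)$ is the least positive sample size for which some estimator satisfies
$$P(\|\hat f-f\|_2\le\varepsilon)\ge0.9$$
for all $f\in\mathcal F$ and all laws in $\mathcal Q(f;\delta,\delta)$. The *regression number* $\mathcal R(\delta,\varepsilon)$ is defined in the same way with $\mathcal Q(f;\delta,1)$.

In the first problem the values of $f$ are seen up to an arbitrary perturbation of size $\delta$. The second problem contains (1.1) with $\mathrm E\|\xi\|^2\le1$, and it also allows misspecification of size $\delta$. Both numbers equal one when $\varepsilon\ge1$.

**Condition (N).** The numbers $\delta\in(0,1]$, $\kappa\ge1$ and the integer $N$ satisfy $\mathcal N(r,\kappa r)\le N$ for all $r\ge\delta$.

### 2.2. Examples

A *$\Lambda$-link* is a bijection $G:\mathbb H\to\mathbb H$ with $G(0)=0$ such that $G$ and $G^{-1}$ are $\Lambda$-Lipschitz. Applying $G^{-1}$ to a noisy response can create a bias of order one. Applying it to an accurate value is harmless. For this reason sampling numbers are easy to bound.

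**Proposition 2.1.** *Let $V_0\subset V_1\subset\cdots$ be finite-dimensional spaces of real functions whose projection kernels in $L^2(\mu)$ satisfy $K_k(x,x)\le A2^k$. Let $\Pi_k$ be the induced projections in $L_2^{\mathbb H}(\mu)$, and let $G$ be a $\Lambda$-link. Suppose that every $f\in\mathcal F$ has the form $G\circ m$, with $\|m\|_2\le A$ and $\|m-\Pi_km\|_2\le A2^{-ks}$ for all $k$. Then*
$$\mathcal N(r,Cr)\le Cr^{-1/s},\qquad 0<r\le1,$$
*where $C$ depends only on $A,\Lambda,b,s$.*

For (1.2), take $V_k$ to be the additive piecewise polynomials of degree $\lceil s\rceil-1$ on dyadic intervals of length $2^{-k}$. Under Lebesgue measure, their projection kernel is the sum of $d$ univariate kernels minus $d-1$. Hence the assumptions hold with constants free of $D$.

**Definition 2.3.** A model is *coordinate-free* if $\dim\mathbb H=\infty$ and $T\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every linear contraction $T$ of $\mathbb H$.

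The additive model is coordinate-free. So are sparse additive, varying coefficient and single-index models whose $\mathbb H$-valued components lie in Hölder or Sobolev balls. With a nonlinear link, (1.2) is in general not coordinate-free.

### 2.3. Replication without replicates

Let $L\subset\mathcal F$ be finite. For given $r>0$ and $\kappa\ge1$, put $B_t=\{u\in L:\|u-t\|_2\le4\kappa r\}$. We write $I$ for mutual information.

**Proposition 2.2.** *Suppose $\mathcal N(2r,2\kappa r)\le N$, and put $M=N\lceil\sigma^2/r^2\rceil$. Let $T$ be a random element of $L$. Given $T=t$, let $W=(X,Y)$ have a law in $\mathcal Q(t;r,\sigma)$. Then there is a probability $q$ on $L$, determined by the law of $(T,W)$, such that*
$$\mathrm E\log\frac1{q(B_T)}\le2\{M\,I(T;W)+1\},\qquad \mathrm E\,q(B_T)\ge0.9-\sqrt{M\,I(T;W)/2}.$$

Thus a single observation carries a fraction of order $1/M$ of the information needed to locate $T$, however large that information is. The next result turns this into a procedure that needs no prior.

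**Proposition 2.3.** *Suppose $\mathcal N(2r,2\kappa r)\le N$ and $\log|L|\le h$, and put $M=N\lceil(\sigma^2+1)/r^2\rceil$. There are rules based on $\nu$ observations with the following properties, for every $t\in L$ and every law in $\mathcal Q(t;r,\sigma)$.*

(i) *For given $\eta\in(0,1)$, the first rule selects $L'\subset L$ with $\log|L'|\le8(Mh/\nu+1)/\eta$, and $L'$ meets $B_t$ with probability at least $1-\eta$.*

(ii) *If $\nu\ge200Mh$, the second rule selects one element, which lies in $B_t$ with probability at least $0.85$.*

(iii) *If $\nu\ge12h/r^2$ and $\mathrm E(\|Y\|^2|X)\le2$, the third rule selects one element, which lies within $12\sqrt b\,r$ of $t$ with probability at least $0.85$.*

Our estimator starts from a net of $\mathcal F$. It applies (i) in $J$ rounds, with fresh data and geometrically increasing $r$, and it finishes with (ii) or (iii).

## 3. Rates for general structured models

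### 3.1. Upper bound

**Theorem 3.1.** *Assume the condition (N). There is $C$, depending only on $b$, such that for every integer $J\ge1$,*
$$\mathcal R\big(\delta,(C\kappa)^{J+3}\delta\big)\le CJ^2\,\bar H^{1/J}\,\frac N{\delta^2}\tag{3.1}$$
*in each of the following cases:*

(i) *$\bar H=1+H(\delta)$;*

(ii) *$\bar H=1+H(\delta)/N$, and the laws in the definition of $\mathcal R$ are restricted by $\mathrm E(\|Y\|^2|X)\le2$;*

(iii) *$\bar H=N^2\delta^{-4}$, and $\mathcal F$ is coordinate-free.*

For fixed $\kappa$, take $J=\lceil\sqrt{\log(2\bar H)}\,\rceil$. Then $N\delta^{-2}$ observations give accuracy $\delta$, up to factors $\exp(C'\sqrt{\log(2\bar H)})$ in both quantities.

### 3.2. Converse and optimal exponent

**Theorem 3.2.** *Let $b=1$, $\delta\in(0,1]$ and $\kappa\ge1$. For every model, with an absolute constant $C$,*
$$\mathcal N(\delta,6\kappa\delta)\le C\kappa^2\log^2(2/\delta)\Big\{1+\sup_{\delta\le r\le1}r^2\,\mathcal R(r,\kappa r)\Big\}.$$

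Define the *sampling exponent*
$$\gamma=\lim_{\eta\downarrow0}\ \limsup_{\delta\downarrow0}\frac{\log\mathcal N(\delta,\delta^{1-\eta})}{\log(1/\delta)}\in[0,\infty].$$
Call $\alpha\in(0,1/2]$ *attainable* if, for every $\eta>0$, we have $\mathcal R(n^{-\alpha},n^{-\alpha+\eta})\le n$ for all large $n$. This says that the rate $n^{-\alpha+o(1)}$ can be reached under misspecification of size $n^{-\alpha}$. Let $\alpha^*$ be the supremum of the attainable exponents, or zero if there are none.

**Condition (E).** At least one of the following holds.

(E1) $H(\delta)=O(\delta^{-a})$ for some $a<\infty$.

(E2) For some $a<\infty$, there are subspaces $U_\delta\subset\mathbb H$ of dimension $O(\delta^{-a})$ whose orthogonal projections satisfy $\sup_{f\in\mathcal F}\|f-\Pi_{U_\delta}f\|_2\le\delta$.

(E3) $\mathcal F$ is coordinate-free.

**Theorem 3.3.** *Let $b=1$. Every model satisfies $\alpha^*\le1/(2+\gamma)$. Under the condition (E),*
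$$\alpha^*=\frac1{2+\gamma}.$$

The exponent $a$ has no effect on the answer. The entropy equation $n\delta^2=H(\delta)$ is replaced by $n\delta^2=\delta^{-\gamma}$.

## 4. Generalized additive models

### 4.1. The minimax rate

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $s>0$, $s'=\min(s,1)$ and $k_s=\lceil s\rceil-1$.

**Condition (G).** The data follow (1.1) and (1.2), and the following hold.

(G1) The derivatives of each $m_j$ of orders $0,\dots,k_s$ have norm at most one. The last of them is $(s-k_s)$-Hölder with constant one.

(G2) The design density takes values in $[1/b,b]$, and $\mathrm E(\|\xi\|^2|X)\le1$.

Let $\rho_n(G)$ be the infimum of those $\varepsilon$ for which an estimator that knows $G$ achieves $P(\|\hat f-f\|_2\le\varepsilon)\ge0.9$, uniformly under the condition (G). Put
$$\psi_n(a)=\min\Big\{e^{a\sqrt{\log D}}\,n^{-s/(2s+1)},\ n^{-s'/(2s'+d)}\Big\}.$$

**Theorem 4.1.** *There is $\Lambda_0=\Lambda_0(d,s)$ with the following property. For $\Lambda\ge\Lambda_0$ there are $c,C>0$, depending only on $d,s,b,\Lambda$, such that for all $n\ge1$ and $1\le D\le\infty$,*
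$$c\,\psi_n(c)\ \le\ \sup_{\Lambda\text{-links }G}\rho_n(G)\ \le\ C\,\psi_n(C).$$
*The upper bound holds for every $\Lambda\ge1$. The lower bound holds with uniform design and Gaussian errors independent of $X$, whose covariance is known and may depend on $n$. If $D=\infty$, one link attains the lower bound for all $n$.*

### 4.2. Consequences

The following corollary is immediate.

**Corollary 4.1.** *Let $\Lambda\ge\Lambda_0$, let $d\ge2$ or $s>1$, and let $D=D_n$. Then $\sup_G\rho_n(G)=n^{-s/(2s+1)+o(1)}$ if and only if $\log D_n=o(\log^2n)$. If $\log D_n\ge C\log^2n$ for a sufficiently large $C$, then $\sup_G\rho_n(G)\asymp n^{-s'/(2s'+d)}$.*

Take $s=2$ and $D=\infty$, as in [10]. The univariate rate is $n^{-2/5}$, whereas a suitable known link forces the rate $n^{-1/(2+d)}$. A small amount of regularity in the response space prevents this.

**Corollary 4.2.** *Assume the condition (G). Suppose also that the $m_j$ take values in a known set that, for every $\delta$, lies within $\delta$ of a subspace of dimension $O(\delta^{-a})$. Then the rate $e^{C\sqrt{\log n}}n^{-s/(2s+1)}$ is attained for every $\Lambda$-link.*

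An example of such a set is a Sobolev ball of any positive order in $\mathbb H=L^2[0,1]$.

**Remark 4.1.** When $D=\infty$, the model (1.2), rescaled to the unit ball, has $\gamma\le1/s$ by Proposition 2.1. For the link in Theorem 4.1 it has $\alpha^*\le s'/(2s'+d)$. Hence the condition (E) cannot be dropped from Theorem 3.3. Also, the first upper bound in Theorem 4.1 is derived from Theorem 3.1(ii). The square root of the logarithm obtained there is therefore optimal.

## 5. Discussion

Our results separate a structured Hilbertian regression problem into two parts. One is a recovery problem with almost no noise, which is often elementary. The other is the effect of noise. Under the condition (E), this effect is the factor $\delta^{-2}$ familiar from the estimation of a single mean, up to subpolynomial terms.

There are three limitations. First, the rules in Proposition 2.3 come from a minimax theorem and act on very long lists, so they are not practical algorithms. Second, the link in the lower bound is constructed for the purpose and is only Lipschitz. Particular links, such as the identity, can be much easier. Third, the general converse uses a known design, heteroscedastic errors and tolerance to misspecification. We do not claim that $\gamma$ determines the rate of every exactly specified model with Gaussian errors.

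It would be interesting to find an efficient estimator, to determine the constant in the exponent of (1.3), and to decide whether convexity of $\mathcal F$ can replace the condition (E).

## SUPPLEMENTARY MATERIAL

Constants $c,C$ may change from line to line. We use the standard properties of mutual information [4].

We also use the following device from [21], which we call *boosting*. Suppose an estimator is within $\varepsilon$ of $f$ with probability at least $0.6$. Among $k$ independent copies, choose one whose $2\varepsilon$-ball contains more than half of the copies. By Hoeffding's inequality, the result is within $3\varepsilon$ of $f$ with probability at least $1-e^{-k/50}$.

### S.1. Proof of Proposition 2.1

We use a damped version of the multilevel scheme of [16]. Let $(X,Y)$ have a law in $\mathcal Q(G\circ m;r,r)$ with design density $p$. Put $Z=G^{-1}(Y)$ and $z=\mathrm E(Z|X=\cdot)$. Then $\mathrm E\|Z-m(X)\|^2\le\Lambda^2r^2$.

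Given $g$ in the range of $\Pi_k$ and $\nu$ fresh observations, set
$$g^+=g+\frac1{b\nu}\sum_{i=1}^\nu K_k(\cdot,X_i)\{Z_i-g(X_i)\}.$$
Then
$$\Pi_km-\mathrm Eg^+=\Pi_k\{(1-p/b)(\Pi_km-g)\}-\Pi_k\{(p/b)(z-\Pi_km)\}.$$
The norm of this expression is at most $(1-b^{-2})\|m-g\|_2+C(2^{-ks}+r)$. Moreover,
$$\mathrm E\|g^+-\mathrm Eg^+\|_2^2\le\nu^{-1}\mathrm E\{K_k(X,X)\|Z-g(X)\|^2\}\le C2^k\nu^{-1}(\|m-g\|_2^2+r^2).$$
Take $\nu$ to be a large constant multiple of $2^k$. We obtain
$$(\mathrm E\|g^+-m\|_2^2)^{1/2}\le(1-b^{-2}/2)\|g-m\|_2+C(2^{-ks}+r).$$

Start from $g=0$ and repeat this update a fixed number of times at each level. If that number is large enough, the root mean squared error $e_k$ after level $k$ satisfies $e_k\le2^{-s-1}e_{k-1}+C(2^{-ks}+r)$. Hence $e_k\le C(2^{-ks}+r)$.

Stop at the first $k$ with $2^{-ks}\le r$ and output $G\circ g$. The total sample size is $O(r^{-1/s})$. Markov's inequality completes the proof. ∎

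### S.2. Proofs of Propositions 2.2 and 2.3

*Proof of Proposition 2.2.* Consider the following auxiliary experiment. Given $T$, draw $X$ from its conditional law. Then draw $k=\lceil\sigma^2/r^2\rceil$ independent responses $Y^{(1)},\dots,Y^{(k)}$ from the law of $Y$ given $(T,X)$, and let $Z$ be their average. For each $t$,
$$\mathrm E(\|Z-t(X)\|^2\,|\,T=t)\le r^2+\sigma^2/k\le(2r)^2 .$$
Conditional independence gives
$$I(T;X,Y^{(1)},\dots,Y^{(k)})\le I(T;X)+kI(T;Y|X)\le kI(T;W).$$

Generate $N$ pairs $(X,Z)$ in this way, independently given $T$. Apply the estimator defining $\mathcal N(2r,2\kappa r)$, and let $\hat T$ be the element of $L$ nearest to its output. Then
$$P(\hat T\in B_t|T=t)\ge0.9,\qquad I(T;\hat T)\le M\,I(T;W).$$

Let $q$ be the law of $\hat T$. Data processing for the event $B_t$ gives
$$\mathrm{KL}(P_{\hat T|T=t}\,\|\,q)\ge0.9\log\{1/q(B_t)\}-\log2 .$$
Averaging over $t$ proves the first claim. The second follows from Pinsker's inequality, applied to the law of $(T,\hat T)$ and the product of its marginals. ∎

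*Proof of Proposition 2.3.* We first make the experiment dominated. Let $\Pi_x$ be the projection onto $\mathrm{span}\{u(x):u\in L\}$. Let $\Sigma_x=\Pi_x/\mathrm{rank}\,\Pi_x$, with $\Sigma_x=0$ if $\Pi_x=0$. Replace $Y$ by $\Pi_XY$ plus a conditionally independent $N(0,\Sigma_X)$ vector.

The new laws lie in $\mathcal Q(t;r,\sqrt{\sigma^2+1})$. They are all dominated by $\mu(dx)N(0,\Sigma_x)(dy)$. In case (iii) they satisfy $\mathrm E(\|Y\|^2|X)\le3$.

Each of the three problems has finitely many actions. The randomized rules therefore form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces. Success probabilities are continuous and affine in the rule. By the minimax theorem [7], it suffices to reach the stated success probability on average, under each finitely supported prior on pairs $(t,Q)$.

Fix such a prior, and let $T$ be its first component. By the chain rule,
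$$\sum_{k=1}^\nu I(T;W_k|W_1,\dots,W_{k-1})\le h .$$
Choose $k$ whose term is at most $h/\nu$, and condition on $W_1,\dots,W_{k-1}$. The conditional law of $W_k$ given $T=t$ is a finite mixture of members of $\mathcal Q(t;r,\sqrt{\sigma^2+1})$, so it belongs to that set. Proposition 2.2 yields a probability $q$, which is a function of the posterior weights. Averaging over the past gives
$$\mathrm E\log\{1/q(B_T)\}\le2(Mh/\nu+1),\qquad \mathrm Eq(B_T)\ge0.9-\sqrt{Mh/(2\nu)} .$$

For (i), put $u=4(Mh/\nu+1)/\eta$. By Markov's inequality, $q(B_T)\ge e^{-u}$ with probability at least $1-\eta/2$. On this event, $\lfloor e^{2u}\rfloor$ independent draws from $q$ all miss $B_T$ with probability at most $\exp(-e^u/2)\le2/u\le\eta/2$. Let $L'$ be the set of draws.

For (ii), take one draw from $q$.

For (iii), still conditioning on the past, put $m_t(x)=\mathrm E(Y_k|T=t,X_k=x)$ and $\bar m(x)=\mathrm E(Y_k|X_k=x)$. If two laws with densities $p_1,p_2$ have second moments at most 3, the Cauchy–Schwarz inequality gives
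$$\Big\|\int y\,(p_1-p_2)\Big\|^2\le12\int(\sqrt{p_1}-\sqrt{p_2})^2\le12\,\mathrm{KL}(p_1\|p_2).$$
Hence $\mathrm E\|m_T(X_k)-\bar m(X_k)\|^2\le12h/\nu\le r^2$. Also $\mathrm E\|m_T(X_k)-T(X_k)\|^2\le r^2$, so $\mathrm E\|T-\bar m\|_2^2\le4br^2$. With probability at least $8/9$, the element of $L$ nearest to $\bar m$ is within $12\sqrt b\,r$ of $T$. ∎

### S.3. Proof of Theorem 3.1(i) and (ii)

Let the true law lie in $\mathcal Q(f;\delta,1)$, and let $L_0$ be a minimal $\delta$-net of $\mathcal F$. Put
$$\rho_j=(9\kappa\sqrt b)^j\delta,\qquad r_j=2\sqrt b\,\rho_j,\qquad \sigma=1+2\sqrt b .$$
If $L_j$ contains $t_j$ with $\|t_j-f\|_2\le\rho_j$, the true law lies in $\mathcal Q(t_j;r_j,\sigma)$. The corresponding $M$ in Proposition 2.3 is at most $M_0=CN\delta^{-2}$.

Set $\eta=1/(20J)$, $K=2\bar H^{1/J}$ and $\nu=\lceil8M_0K/\eta\rceil$. Apply Proposition 2.3(i) to $L_j$ with $\nu$ fresh observations. The resulting list satisfies
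$$\log|L_{j+1}|\le K^{-1}\log|L_j|+160J .$$
With conditional probability at least $1-\eta$, it contains a point within $\rho_j+4\kappa r_j\le\rho_{j+1}$ of $f$. Thus, with probability at least $0.95$, the list $L_J$ contains a point within $\rho_J$ of $f$. Furthermore,
$$\log|L_J|\le H(\delta)/\bar H+320J .$$

In case (i), the right side is at most $1+320J$. We finish with Proposition 2.3(ii), which needs $O(JM_0)$ observations. In case (ii), it is at most $N+320J$. We finish with Proposition 2.3(iii), which needs $O((N+J)\delta^{-2})$ observations.

In both cases the error is at most $C\kappa\rho_J$ with probability at least $0.8$. Boosting proves (3.1), with $J+1$ in place of $J+3$. ∎

### S.4. Proof of Theorem 3.1(iii)

**Lemma S.1.** *Suppose $\mathcal N(2\delta,\varepsilon)\le N$. Suppose also that $\|f-\Pi_Uf\|_2\le\delta$ for all $f\in\mathcal F$, where $\dim U\le D'<\infty$. Then $H(2\varepsilon)\le1+ND'\delta^{-2}$.*

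*Proof.* Let $T$ be uniform on a finite set $L\subset\mathcal F$ whose points are more than $2\varepsilon$ apart. Let $X\sim\mu$, and let $Z$ be $\Pi_UT(X)$ plus independent $N(0,\delta^2\Pi_U/D')$ noise. Given $T=t$, the law of $(X,Z)$ lies in $\mathcal Q(t;2\delta,2\delta)$.

Comparison with pure noise gives $I(T;X,Z)\le D'/(2\delta^2)$. Since $N$ copies identify $T$ with probability $0.9$, Fano's inequality gives $0.9\log|L|-\log2\le ND'/(2\delta^2)$. A maximal such $L$ is a $2\varepsilon$-net. ∎

**Lemma S.2.** *Let $\mathcal F$ be coordinate-free, let $\delta\le1$, and suppose $\mathcal N(2\delta,\varepsilon)\le N$. Let $f\in\mathcal F$, and let $U$ be the span of $2\lceil9\delta^{-2}\rceil N$ responses from a law in $\mathcal Q(f;\delta,1)$. Then $P(\|f-\Pi_Uf\|_2\le7\varepsilon)\ge0.9$.*

*Proof.* Put $m=\mathrm E(Y|X=\cdot)$ and $v=1+\mathrm E(\|Y-m(X)\|^2|X=\cdot)$, so that $\mathrm Ev(X)\le2$. For design points $X_1,\dots,X_N$, define
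$$\Phi=\int\min_{w\in\mathbb R^N}\Big\{\Big\|f(x)-\sum_iw_im(X_i)\Big\|^2+\delta^2\sum_iw_i^2v(X_i)\Big\}d\mu(x).$$
We claim that $P(\Phi>\varepsilon^2)\le0.2$.

First suppose that $f$ and $m$ take values in a finite-dimensional space $\mathbb H_0$. Let $\zeta$ be independent of $X$ and uniform on $l$ orthonormal vectors orthogonal to $\mathbb H_0$. Let $\mathbb H_1$ be the span of $\mathbb H_0$ and these vectors. Then $Z=m(X)+\delta\sqrt{v(X)}\,\zeta$ satisfies $\mathrm E\|Z-f(X)\|^2\le3\delta^2$.

Take $N$ copies of $(X,Z)$ and a Haar distributed orthogonal map $O$ of $\mathbb H_1$, extended by the identity. Apply the estimator defining $\mathcal N(2\delta,\varepsilon)$ to the pairs $(X_i,OZ_i)$, and compose its output with $O^{-1}$. Since $O\circ f\in\mathcal F$, the result is within $\varepsilon$ of $f$ with probability at least $0.9$.

Let $V=\mathrm{span}(Z_1,\dots,Z_N)$. Given the pairs $(X_i,Z_i)$, the law of this result is invariant under the reflection $R$ that changes the sign on $\mathbb H_1\cap V^\perp$. If $\|f-\Pi_Vf\|_2>\varepsilon$, the $\varepsilon$-balls around $f$ and $R\circ f$ are disjoint, and the conditional success probability is at most $1/2$. Therefore $P(\|f-\Pi_Vf\|_2>\varepsilon)\le0.2$. When the $\zeta_i$ are distinct, $\|f-\Pi_Vf\|_2^2=\Phi$. Letting $l\to\infty$ proves the claim in this case.

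In general, apply this argument to $\Pi f\in\mathcal F$ and $\Pi m$, keeping $v$ fixed, and let the finite-rank projections $\Pi$ increase to the identity. The objectives in $\Phi$ increase to their limit and are uniformly coercive in $w$. Their minima, and the integrals of the minima, therefore increase to their limits. The claim follows.

Now split the sample into $2k$ blocks of size $N$, where $k=\lceil9\delta^{-2}\rceil$. By Hoeffding's inequality, with probability at least $0.95$ there are $k$ blocks with $\Phi\le\varepsilon^2$. Let $g(x)$ be the average of $\sum_iw_i(x)Y_i$ over the first $k$ such blocks, where $w(x)$ is the minimizer for the block.

The map $g$ is $U$-valued, and its weights depend on the data only through the design. Conditionally on the design,
$$\mathrm E\|g-f\|_2^2\le\varepsilon^2+\varepsilon^2/(k\delta^2)\le2\varepsilon^2 .$$
Markov's inequality completes the proof. ∎

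To prove (iii), apply Lemma S.2 with $\varepsilon=2\kappa\delta$. To ensure measurability, replace $U$ by a subspace of the same dimension from a fixed countable family, changing $\Pi_U$ by at most $\delta$ in operator norm. With probability at least $0.9$, $f$ belongs to
$$\mathcal F_U=\{g\in\mathcal F:\|g-\Pi_Ug\|_2\le15\kappa\delta\}.$$

This submodel inherits the condition (N). By Lemma S.1, its entropy at scale $\delta'=60\kappa^2\delta$ is at most $CN^2\delta^{-4}$. If $\delta'>1$, the zero estimator suffices. Otherwise, apply the result of Section S.3 to $\mathcal F_U$ at scale $\delta'$ with fresh data, and boost. ∎

### S.5. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $A$ denote the expression in braces. We may assume $A<\infty$ and $6\kappa\delta<1$. Let the available data $(X,Z)$ have a law in $\mathcal Q(f;\delta,\delta)$.

Suppose we know $g$ with $\|g-f\|_2\le\rho$, where $6\kappa\delta\le\rho\le1$. Put $r=\rho/(6\kappa)$ and $\lambda=\min(1,2\rho^2)$. We create artificial observations as follows. With probability $\lambda$, take a fresh pair $(X,Z)$ and set
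$$Y=g(X)+\{Z-g(X)\}/\lambda .$$
Otherwise, simulate $X\sim\mu$ and set $Y=g(X)$. Then $\mathrm E(Y|X)=\mathrm E(Z|X)$, and
$$\mathrm E\|Y-f(X)\|^2\le\delta^2+(\lambda^{-1}-1)(\rho+\delta)^2\le1 .$$
So the artificial law lies in $\mathcal Q(f;r,1)$.

Boost $k$ copies of the estimator defining $\mathcal R(r,\kappa r)$. The new error is at most $3\kappa r=\rho/2$, except with probability $e^{-k/50}$. The expected number of real pairs used is $k\lambda\mathcal R(r,\kappa r)\le72k\kappa^2A$.

Start from $g=0$ and $\rho=1$. After $j\le\log_2(1/\delta)$ steps we have $\rho<6\kappa\delta$. With $k=\lceil50\log(20j)\rceil$, all steps succeed with probability at least $0.95$. By Markov's inequality, more than $1440jk\kappa^2A$ real pairs are requested with probability at most $0.05$. ∎

*Proof of Theorem 3.3.* Suppose $\alpha$ is attainable, and fix a small $\eta>0$. Taking $n=\lfloor r^{-1/\alpha}\rfloor$ shows that $\mathcal R(r,r^{1-\eta})\le r^{-1/\alpha}$ for small $r$.

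Apply Theorem 3.2 with $\kappa=\delta^{-\eta}$. For $r\ge\delta$ we have $\kappa r\ge r^{1-\eta}$. For $r$ bounded away from zero, we have $\kappa r\ge1$ once $\delta$ is small. Thus
$$\mathcal N(\delta,6\delta^{1-\eta})\le C\delta^{2-1/\alpha-2\eta}\log^2(2/\delta).$$
Letting $\eta\downarrow0$ gives $\gamma\le1/\alpha-2$, which is the first assertion.

Conversely, assume the condition (E), and let $\gamma<\gamma'<\infty$. For each small $\eta>0$, the same observations show that the condition (N) holds for small $\delta$, with $\kappa=\delta^{-\eta}$ and $N=\lceil\delta^{-\gamma'}\rceil$.

Under (E1) or (E3), apply Theorem 3.1 directly. Under (E2), Lemma S.1 bounds $H(4\kappa\delta)$ by $O(\delta^{-\gamma'-a-2})$, and we apply Section S.3 at scale $4\kappa\delta$. In each case, for small $\delta$,
$$\mathcal R(\delta,\delta^{1-(J+4)\eta})\le CJ^2\delta^{-2-\gamma'-a'/J},$$
where $a'$ depends on neither $J$ nor $\eta$.

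Given $\alpha<1/(2+\gamma)$, choose $\gamma'$ and then $J$ so that $\alpha(2+\gamma'+a'/J)<1$. Put $\delta=n^{-\alpha}$. Since $\eta$ is arbitrarily small, $\alpha$ is attainable. ∎

### S.6. Upper bound in Theorem 4.1 and proof of Corollary 4.2

Divide the responses by $\Lambda d$. Then $\|f(x)\|\le1$ and $\mathrm E(\|Y\|^2|X)\le2$. By Proposition 2.1, the condition (N) holds with a constant $\kappa$ and $N\asymp\delta^{-1/s}$.

Let $D<\infty$. Each coordinate of each $m_j$ lies in a real Hölder ball, whose entropy in the supremum norm at scale $t$ is $O(t^{-1/s})$ [15]. Taking $t=\delta/(2\sqrt D)$ gives
$$H(\delta)\le CD^{1+1/(2s)}\delta^{-1/s}.\tag{S.1}$$

Apply Theorem 3.1(ii) with $J=\lceil\sqrt{\log(2D)}\,\rceil$. We get accuracy $e^{CJ}\delta$ from $e^{CJ}\delta^{-2-1/s}$ observations. Solving for $\delta$ gives the first term in $\psi_n$. If the solution exceeds one, the zero estimator gives that bound.

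Every $f$ in the model is $s'$-Hölder with a constant free of $D$. The regressogram on cubes of side $h$ has mean integrated squared error at most $C\{h^{2s'}+(nh^d)^{-1}\}$. The usual calculation [8, Chapter 4] uses only orthogonality of the errors, so it holds in $\mathbb H$ with the same constants. Optimizing $h$ gives the second term.

For Corollary 4.2, project the $m_j$ onto the approximating subspaces. This preserves (G1) and changes $f$ by $O(\delta)$. By (S.1), $H(\delta)$ is then polynomial in $1/\delta$. Repeat the argument above with $J=\lceil\sqrt{\log(2n)}\,\rceil$. ∎

### S.7. Lower bound in Theorem 4.1

In this section, constants depend only on $d$ and $s$.

**Proposition S.1.** *There are positive constants $c_0,\delta_0,C_0,\Lambda_0$ with the following property. Let $0<\delta\le\delta_0$, and let $K$ be an integer such that*
$$1\le K\le\delta^{1/s-d/s'},\qquad n\le c_0K\delta^{-2-1/s},\qquad \log D\ge C_0\log^2(2K).$$
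*Then some $\Lambda_0$-link has $\rho_n(G)\ge c_0\delta$, already under uniform design and Gaussian errors.*

*Proof.* We nest many layers of a random linear code of the kind used for wire-tap channels [22, 28].

*Step 1. A chain of keys.* Put $J=1+\lceil\log_2K\rceil$, $L_0=\lceil C\log(2K)\rceil$ with $C$ large, and $L_j=K^jL_0$. Let $\theta=(\theta_0,\dots,\theta_J)$ with $\theta_j\in\mathbb F_2^{L_j}$. For $j<J$, split $\theta_{j+1}$ into $K$ blocks $\theta_{j+1,i}$ of length $L_j$. These blocks are the keys for $\theta_j$. Put $\theta_{J+1,i}=0$ for all $i$, and $\theta_{j+1,0}=0$ for all $j$.

Given matrices $M_j\in\mathbb F_2^{16L_j\times2L_j}$, define the words
$$w_{j,i}(\theta)=M_j(\theta_j,\theta_{j+1,i}),\qquad 0\le j\le J,\quad 0\le i\le K .$$
Call the matrices *good* if each $M_j$ maps every nonzero vector to a word with at least $4L_j$ ones. By Hoeffding's inequality, independent uniformly random matrices fail to be good with probability at most $\sum_j4^{L_j}e^{-2L_j}\le0.01$. We fix a particular good choice in Step 5.

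For a word $w$ of length $l$, let $u(w)=l^{-1/2}((-1)^{w_1},\dots,(-1)^{w_l})$. Define
$$\Gamma_i(\theta)=\big(2^{-j}u(w_{j,i}(\theta))\big)_{0\le j\le J}.$$
Let $\Delta(\theta,\theta')=2^{-j}$ if $j$ is the first level at which $\theta$ and $\theta'$ differ, and let $\Delta(\theta,\theta)=0$. At that level the unit vectors are at distance at least one. At the levels before $j-1$ they coincide. Hence, for $0\le i\le K$,
$$\|\Gamma_i(\theta)\|\le2,\qquad \Delta(\theta,\theta')\le\|\Gamma_i(\theta)-\Gamma_i(\theta')\|\le5\Delta(\theta,\theta').\tag{S.2}$$

*Step 2. Distributing the keys over the design space.* Divide $[0,1]^d$ into $S=\lceil\delta^{-1/s}\rceil$ equal slabs according to $x_1$. Let $\ell(x)$ be the index of the slab containing $x$. On each slab, let $\beta(x_1)$ be a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$.

Put $h=1/\lceil\delta^{-1/s'}\rceil$. For nodes $z\in\{0,\dots,1/h\}^d$, let
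$$\chi_z(x)=\prod_{k=1}^d(1-|x_k/h-z_k|)_+ .$$
These functions sum to one. At each $x$, at most one node in each of the $2^d$ parity classes has $\chi_z(x)>0$.

At most $C/(Sh^d)$ of the $\chi_z$ are nonzero on slab $\ell$. Give the corresponding nodes labels $i(\ell,z)\in\{1,\dots,K\}$, as evenly as possible. Let $A_{\ell,i}$ be the part of slab $\ell$ where $\chi_z>0$ for some node with label $i$. Since $K\le2/(Sh^d)$,
$$\mu(A_{\ell,i})\le C/(SK).\tag{S.3}$$

Let $e_z$ be the standard basis vector of $\mathbb R^{2^d}$ indexed by the parity class of $z$. Define
$$\omega_0(x,\theta)=\delta\beta(x_1)\Gamma_0(\theta),\qquad \omega_1(x,\theta)=\delta\beta(x_1)\sum_z\chi_z(x)\,e_z\otimes\Gamma_{i(\ell(x),z)}(\theta).$$
We have $2^{-d}\le\sum_z\chi_z^2\le1$, and $\beta$ vanishes near the boundaries of the slabs. Together with (S.2), this gives, for $k=0,1$,
$$\begin{aligned}&\|\omega_k(x,\theta)\|\le2\delta,\qquad\|\omega_k(x,\theta)-\omega_k(x,\theta')\|\asymp\delta\beta(x_1)\Delta(\theta,\theta'),\\&\|\omega_k(x,\theta)-\omega_k(x',\theta)\|\le C\delta\min(1,|x-x'|/h)\le C|x-x'|^{s'} .\end{aligned}\tag{S.4}$$

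*Step 3. The link.* Choose a map $\phi_0$ from $[0,1]$ into a Euclidean space of dimension depending only on $s$, such that $\|\phi_0(t)-\phi_0(t')\|\asymp|t-t'|^{s'}$. For $s\ge1$, take $\phi_0(t)=t$. For $s<1$, such a map exists by Assouad's embedding theorem [1]. Put $\phi(x)=(\phi_0(x_1),\dots,\phi_0(x_d))$. For a small constant $c_1\le1$, define
$$a_k(x,\theta)=c_1\big(\phi(x),\,\delta,\,\omega_k(x,\theta)\big),\qquad k=0,1 .$$

By (S.4), for both values of $k$,
$$\|a_k(x,\theta)-a_k(x',\theta')\|\asymp|x-x'|^{s'}+\delta\beta(x_1)\Delta(\theta,\theta'),\qquad\|a_k(x,\theta)\|\asymp\|\phi(x)\|+\delta .$$
Thus $a_0(x,\theta)\mapsto a_1(x,\theta)$, together with $0\mapsto0$, is a well-defined bi-Lipschitz map between subsets of a Euclidean space $\mathbb H_0$. We may take $\dim\mathbb H_0\le C(J+1)K^JL_0$. For large $C_0$, the space $\mathbb H$ therefore contains $\mathbb H_0\times\mathbb H_0$.

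By Kirszbraun's theorem [13], a Lipschitz map between subsets of Hilbert spaces extends to the whole space with the same constant. Let $g$ and $g^-$ be such extensions of our map and of its inverse. Following a device of Klee [14], set
$$G(v,w)=\big(v-g^-(w+g(v)),\ w+g(v)\big),$$
and let $G$ act as the identity on the remaining coordinates of $\mathbb H$. This is a composition of two Lipschitz shears, so it is a $\Lambda_0$-link. It satisfies $G(a_0(x,\theta),0)=(0,a_1(x,\theta))$.

Draw $\theta^1,\dots,\theta^S$ independently and uniformly. The map $x\mapsto(a_0(x,\theta^{\ell(x)}),0)$ is additive. Its $\omega_0$ part depends only on $x_1$, and the $k$th derivative of that part is $O(\delta S^k)$. Since $\delta S^s\le2^s$, the condition (G1) holds for small $c_1$. Hence
$$f(x)=\big(0,\,a_1(x,\theta^{\ell(x)})\big)$$
belongs to the model.

*Step 4. Reduction to erasures.* Let $X$ be uniform. To each of the $2^d\cdot16L_j$ coordinates of $f$ that belong to level $j$ of $\omega_1$, add independent centered Gaussian noise of variance $2^{-j-d-1}/(16L_j)$. Then $\mathrm E\|\xi\|^2\le1$.

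A *slot* is a position in one of the words $w_{j,i}(\theta^\ell)$ with $1\le i\le K$. At level $J$, the $K$ words of a slab coincide and are counted once. Given the design, each observed coordinate depends on the bit in at most one slot. The data thus consist of independent Gaussian channels, one per slot, together with coordinates that carry no information.

Let $n_{\ell,i}$ be the number of design points in $A_{\ell,i}$. For a slot of $w_{j,i}(\theta^\ell)$ with $j<J$, the squared signal-to-noise ratio is at most $2^{d+1-j}\delta^2n_{\ell,i}$. At level $J$, it is at most $2^{d+1-J}\delta^2\sum_in_{\ell,i}$. Since $K\le2^J$, both are at most $2^{d+1}\delta^2\max_in_{\ell,i}$.

Put $\tau=1/128$. By (S.3), $\mathrm En_{\ell,i}\le Cc_0\delta^{-2}$. For small $c_0$ and $\delta_0$, Chernoff's bound shows that all squared ratios are at most $\tau^2$, except with probability $SKe^{-c/\delta^2}\le0.01$. Condition on such a design.

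The two possible output laws $P_0,P_1$ of each channel are then within total variation distance $\tau$. They can therefore be written as
$$P_0=(1-\tau)R+\tau R_0,\qquad P_1=(1-\tau)R+\tau R_1,$$
with probability measures $R,R_0,R_1$. So the data can be simulated from an experiment that reveals each slot independently with probability $\tau$ and erases it otherwise. It suffices to prove the lower bound in this experiment.

*Step 5. The revealed bits say nothing about $\theta_0$.* Fix a slab. For $1\le j<J$, let $Z_j$ be its revealed bits of level $j-1$. Let $Z_J$ be its revealed bits of levels $J-1$ and $J$. Each bit of $Z_j$ is a linear form in $\theta_0,\dots,\theta_j$. Call the slab *secure* if, for each $j$, the $\theta_j$-parts of these forms are linearly independent. This property depends only on the matrices and on which slots are revealed.

In a secure slab, $Z_j$ is uniform given $\theta_0,\dots,\theta_{j-1}$, and hence also given $(\theta_0,Z_1,\dots,Z_{j-1})$. Therefore $(Z_1,\dots,Z_J)$ is independent of $\theta_0$.

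Let the matrices be uniformly random. A word of level $j$ has more than $L_j/4$ revealed slots with probability at most $e^{-L_j/24}$. Suppose no word of the slab does.

For each word of level $j<J$, the revealed rows of $M_j$, restricted to the key, are dependent with probability at most $2^{-3L_j/4}$. Different words of the same level use disjoint keys. Level $J-1$ contributes at most $KL_{J-1}/4=L_J/4$ forms in $\theta_J$. Level $J$ adds at most $L_J/4$ uniformly random forms, independent of these, which create a dependence with probability at most $2^{-L_J/2}$. Altogether,
$$P(\text{the slab is not secure})\le(KJ+1)\big(e^{-L_0/24}+2^{-L_0/2}\big)\le0.01 .$$
By Markov's inequality, we can fix good matrices for which each slab is secure with probability at least $0.98$.

*Step 6. Conclusion.* Given an estimator $\hat f$, choose on each slab the $\theta$ for which $(0,a_1(\cdot,\theta))$ is closest to $\hat f$ in $L^2$ on that slab. By Step 5 and the independence of the slabs, this recovers $\theta_0^\ell$ with probability at most $0.02+2^{-L_0}\le0.1$. With probability at least $0.8$, it fails on at least half of the slabs.

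By (S.4), each failure contributes at least $c\delta^2/S$ to $\|\hat f-f\|_2^2$. Allowing for the exceptional designs, we get $\|\hat f-f\|_2\ge c\delta$ with probability at least $0.79$ under the prior. Decreasing $c_0$ if necessary completes the proof. ∎

We now deduce the lower bound in Theorem 4.1. If $\log D<C_0\log^22$, take the identity link and use the classical univariate lower bound [25].

Otherwise, let $K_D$ be the largest integer with $C_0\log^2(2K_D)\le\log D$, and let $K_\infty=\infty$. Then $K_D\ge ce^{c\sqrt{\log D}}$. For a small constant $c_2$, set
$$\delta=c_2\min\big\{(K_D/n)^{s/(2s+1)},\,n^{-s'/(2s'+d)}\big\},\qquad K=\big\lfloor\min\{K_D,\delta^{1/s-d/s'}\}\big\rfloor .$$
Then $\delta\le\delta_0$, and
$$K\delta^{-2-1/s}\ge\tfrac12\min\{K_D\delta^{-2-1/s},\,\delta^{-2-d/s'}\}\ge n/(2c_2^2)\ge n/c_0 .$$
Proposition S.1 gives the required bound.

Finally, let $D=\infty$. Carry out the construction for every $n$, with scale $\delta_n$. Keep the block $\phi$ common to all $n$, and place the blocks $(\delta_n,\omega_k)$ for different $n$ in mutually orthogonal subspaces. Points belonging to $n\ne n'$ are then at distance comparable to $|x-x'|^{s'}+\delta_n+\delta_{n'}$, for both $k=0$ and $k=1$. The union of the maps $a_0\mapsto a_1$ is therefore bi-Lipschitz. Step 3, with an infinite-dimensional $\mathbb H_0$ and a larger $\Lambda_0$, gives one link for all $n$. ∎
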